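# TRADING RANK FOR GAINS: SHARP LIMITS OF SHARED SEASONAL TRANSFER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compact seasonal forecaster can combine prescribed transfers, each scaled by one learned gain, with a learned low-rank correction. In the population model of StateComp, $q$ directions follow the same temporal law and receive the same transfer. A correction of rank $r<q$ then multiplies the excess error by $(q-r)/q$. We study how much can be gained when the prescribed transfers are arbitrary linear maps. For a fixed future shape and history covariance, we prove that $J$ arbitrary gains never achieve a smaller average error than $qJ/(q-r)$ optimally chosen shared gains. For every second-moment spectrum, some distribution of laws makes this bound tight. The same factor governs StateComp's own AR(1) example, with a fixed horizon, persistence in a compact subinterval of $(0,1)$, and history length growing faster than $J$. There the optimal worst-case error is $\tau^{2J+o(J)}$ with sharing and $\tau^{2qJ/(q-r)+o(J)}$ without it, for a constant $\tau\in(0,1)$. Sharing therefore loses an exponential factor already at rank one, although the directions are independent and identically distributed. In contrast, when $q>4r$, sharing uses the fewest gains among all dictionaries that exactly represent an open set of history rules and future shapes.

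## 1 INTRODUCTION

Small forecasting models rely on reusing coefficients. A single temporal map may serve every phase of a period, which constrains the forecast operator to a Kronecker form (Lin et al., 2024; Ait Yahia et al., 2026). The restriction appears harmless when the components that share a map obey the same law, because the optimal predictor then has that form too.

StateComp (Anonymous, 2026) adds a rank-constrained correction to such a readout and analyzes the two together. Its population model has $q$ uncorrelated directions with a common history rule $b$ and future shape $h$. If the prescribed summaries miss a part of $b$ of squared size $\delta_A^2$, the best excess error at rank $r<q$ is $(q-r)\|h\|_2^2\delta_A^2$. Every direction makes the same mistake, and the correction removes $r$ copies of it. For weekly contrasts and a rank-one correction, this is one sixth of the error.

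That formula is exact for shared transfers. It leaves open whether other transfers, with the same number of gains and the same rank, could use the correction better. We ask how large the improvement can be, and whether it occurs for the laws that motivate the model.

Two difficulties arise. A lower bound must allow the row and column spaces of the correction to change with the law, so the predictors do not lie in a fixed linear space. A construction must use a correction of rank one to remove error from all $q$ directions together.

We handle the first by treating the columns of the fitted operator as functions of the law and bounding the dimension of their span. We handle the second with an erasure code. The dictionary omits some lags, and the correction supplies parity relations that recover them from neighboring lags. All results concern unpenalized population error of linear predictors. The contributions are:

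- For a fixed future shape and covariance, we bound the average error of every dictionary from below. Rank $r$ multiplies the effective number of gains by at most $q/(q-r)$, and the bound is best possible for every spectrum.
- We construct dictionaries that attain this factor asymptotically for geometric lag weights, and find the exact number of gains at rank one. For StateComp's AR(1) example, at fixed horizon and long history, we determine the optimal error exponent. It is $q/(q-r)$ times the best shared exponent.
- For $q>4r$, we show that no gain can be saved if an open set of pairs $(h,b)$ must be represented exactly.

## 2 PRELIMINARIES

### 2.1 PROBLEM SETUP

We use the model of Anonymous (2026, Appendix B.1). Each of $q\ge2$ directions has a centered history $z_i\in\mathbb R^v$ with covariance $G\succ0$, and different directions are uncorrelated. Given all histories, the conditional mean of the $i$th future is $hb^\top z_i\in\mathbb R^t$, where $h\ne0$. We call $(h,b,G)$ a *law*. Its Bayes operator is $I_q\otimes hb^\top$.

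For a longer cycle with $g$ positions, the directions are its $q=g-1$ contrasts. Appendix B.2 of that paper lifts operators on these coordinates to cycle-to-cycle maps of the same rank. Throughout, $0\le r<q$ and

$$s=q-r.$$

### 2.2 DICTIONARIES, GAINS, AND SHARING

A *dictionary with $J$ gains* is a linear space $\mathcal V\subseteq\mathbb R^{qt\times qv}$ of dimension at most $J$. It is chosen for a family of laws. The gains and the correction are then fitted to the particular law, leaving the excess error

$$\mathcal E_r(\mathcal V)=\inf_{B\in\mathcal V,\ \operatorname{rank}K\le r}\big\|(I_q\otimes hb^\top-B-K)(I_q\otimes G^{1/2})\big\|_F^2. \tag{1}$$

The dictionary *represents* the law if $I_q\otimes hb^\top=B+K$ for some feasible pair. This property does not depend on $G$.

A dictionary is *shared* if each of its elements has the form $I_q\otimes M$. This includes the readout $I_q\otimes\Phi CA$ analyzed for StateComp, with $J$ counting all entries of $C$. The singular values of $I_q\otimes D$ occur $q$ times each, so its squared distance from rank $r$ is $q\|D\|_F^2-r\sigma_1(D)^2$ (Eckart & Young, 1936). As in the proof of StateComp's Proposition 1, this gives

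$$\frac sq\,\mathcal E_0(\mathcal V)\le\mathcal E_r(\mathcal V)\le\mathcal E_0(\mathcal V)\qquad\text{for shared }\mathcal V. \tag{2}$$

## 3 METHODOLOGY

We first bound what any dictionary can achieve for a fixed future shape. We then construct a dictionary that meets the bound, apply it to the AR(1) example, and finally let the future shape range freely.

### 3.1 A LOWER BOUND FOR EVERY DICTIONARY

Fix $h$ and $G$, and draw $b$ from a distribution with finite second moment. Let $\lambda_1\ge\dots\ge\lambda_v$ be the eigenvalues of

$$\Lambda=\|h\|_2^2\,G^{1/2}\,\mathbb E[bb^\top]\,G^{1/2}.$$

For real $x\ge0$, define

$$\Delta(x)=\sum_{k=1}^v\lambda_k\min\{1,(k-x)_+\}.$$

This is the tail $\sum_{k>x}\lambda_k$ at integers, with linear interpolation between them. The best shared dictionary has average error $s\Delta(J)$. Every dictionary with $J$ gains satisfies

$$\mathbb E\,\mathcal E_r(\mathcal V)\ \ge\ (q-r)\,\Delta\!\left(\frac{qJ}{q-r}\right). \tag{3}$$

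For each nonzero $\Lambda$, some finitely supported distribution makes the right side equal to the infimum over dictionaries (Proposition 1).

The proof counts dimensions. After the column space of the correction is projected away, each principal component of the law still has to be reproduced in $q-r$ output directions. Each gain supplies at most $q$ vector-valued functions of the law. Bessel's inequality converts this count into Eq. (3).

### 3.2 PARITY DICTIONARIES

The factor $q/(q-r)$ is also attained asymptotically on a familiar continuous family. Consider geometric lag weights

$$\pi_v(x)=(1,x,\dots,x^{v-1})^\top,$$

with $x$ in a nondegenerate interval and $h$ fixed. These vectors span $\mathbb R^v$, so a shared dictionary needs $v$ gains to represent them at any rank $r<q$.

**Two directions.** Take $q=2$, $r=1$, and $v=3$. Grouped by lag, the target is $[I_2,\ xI_2,\ x^2I_2]$. Keep the gains $\gamma_0=1$ and $\gamma_2=x^2$. The middle block needs no gain of its own, because

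$$xI_2=\begin{pmatrix}x&1\\x^2&x\end{pmatrix}-\begin{pmatrix}0&\gamma_0\\\gamma_2&0\end{pmatrix}. \tag{4}$$

The first matrix has rank one, and the second is linear in the gains already present. Its entries connect different directions and predict nothing by themselves. They cancel the off-diagonal part of the correction.

**General rank.** Away from the ends of the history, $r$ lags in every $q$ can be omitted, and all omitted lags can use one $r$-dimensional column space. The least number $J_*$ of gains therefore satisfies

$$\frac{q-r}{q}\,v\ \le\ J_*\ \le\ \frac{q-r}{q}\,v+2r \tag{5}$$

(Proposition 2). At rank one the construction is exactly optimal (Proposition 3):

$$J_*=\min\left\{v,\ \left\lceil\frac{(q-1)(v+1)}{q}\right\rceil\right\}. \tag{6}$$

**Identifiability.** Every nonzero element of this dictionary has rank $q$, while two corrections differ by rank at most $2r$. The operator therefore determines the gains when $q>2r$. This is the type of separation required in StateComp's Proposition 2.

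### 3.3 THE OPTIMAL EXPONENT IN THE DYNAMIC GAUSSIAN EXAMPLE

In StateComp's dynamic example, each direction is an independent Gaussian AR(1) process with variance one and persistence $\rho$, observed in unit noise. Let $\rho$ be unknown in a fixed interval $[\rho_-,\rho_+]$ with $0<\rho_-<\rho_+<1$. Fix $q,r,t$, and let $J\to\infty$ with $v/J\to\infty$. There is a constant $\tau\in(0,1)$, depending only on the interval, such that

$$\inf_{\mathcal V\text{ shared}}\ \sup_\rho\mathcal E_r(\mathcal V)=\tau^{2J+o(J)},\qquad
\inf_{\mathcal V}\ \sup_\rho\mathcal E_r(\mathcal V)=\tau^{\frac{2q}{q-r}J+o(J)} \tag{7}$$

(Proposition 4). Both infima use $J$ gains and rank $r$, so they compare equal numbers of learned scalars.

Under sharing, rank affects only a constant factor. With parity transfers, it changes the exponent. To obtain this, we expand the optimal filter in blocks whose weights form a geometric sequence and apply the parity dictionary to the blocks. The fitted transfer and correction stay bounded as $J$ grows, so the improvement does not depend on cancellation between diverging operators.

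### 3.4 UNRESTRICTED FUTURE SHAPES

Equation (3) needs a restriction on the future shape. A recent matrix multiplication rule (Alman & Vassilevska Williams, 2026; Karingula & Lovett, 2026) implies that, for fixed $q$ and suitable growing $t,v$, the $tv$ coordinate laws $(h,b)=(e_a,e_k)$ can be represented at rank one with $o(tv)$ gains. Appendix D.2 gives the translation.

This saving does not extend to an open set of laws. If $q>2r$, a dictionary representing a nonempty open set of pairs $(h,b)$ has

$$J\ \ge\ tv-\left\lfloor\frac{2r}{q-2r}\right\rfloor\max(t,v) \tag{8}$$

(Proposition 5). For $q>4r$ the right side is $tv$, which the full shared readout attains. In that range, any saving in exact representation must use structure in the family of laws.

## 4 RELATED WORK

**Compact forecasting.** Toner & Darlow (2024) identify several forecasters with linear regression. SparseTSF shares a temporal map across phases (Lin et al., 2024), and Ait Yahia et al. (2026) describe such models through Kronecker constraints. The closest result to ours is StateComp's Proposition 1, from which we take the model, Eq. (2), and the dynamic example. It optimizes the coefficients of a given shared dictionary. We also optimize the dictionary and remove the sharing constraint. We know of no earlier bound of the form (3) for $r>0$.

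**Widths and fixed filters.** At $r=0$, Eq. (3) is the classical spectral bound on widths in Hilbert space (Ismagilov, 1968; Pinkus, 1985). Malykhin (2022) relates widths to matrix rigidity, where the permitted modifications are sparse. Blaschke products and condenser capacity are standard tools for widths of analytic classes (Fisher & Micchelli, 1980), and the shared rate in Eq. (7) is classical in substance. Our block expansion is the one underlying generalized orthonormal filter bases (Heuberger et al., 1995). Spectral filtering also uses fixed filters with exponentially small approximation error (Hazan et al., 2017). The new part of Eq. (7) is the dependence of the exponent on rank.

**Codes and bilinear identities.** The parity dictionary borrows the diagonal interleaving of burst-correcting codes (Forney, 1971). Its exact lower bound uses an elementary case of the linear Kneser inequality (Hou et al., 2002). The rules of Alman & Vassilevska Williams (2026) and Karingula & Lovett (2026) build on Schönhage (1981) and split each entry of a matrix product into common and private products. In our terms they give upper bounds for finitely many coordinate laws.

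## 5 WORKED EXAMPLES

The values below follow from the propositions. We report no forecasting experiments. StateComp's hourly configuration uses a weekly longer cycle and rank one, corresponding to $q=6$ and $r=1$.

**Exact representation.** Table 1 evaluates Eq. (6). No gain can be saved with ten or fewer weeks of history. At eleven weeks, lag five can be omitted: $x^5I_6$ is the diagonal of the rank-one matrix $[x^{5+i-j}]_{i,j=0}^5$, whose other entries are retained gains.

Table 1: Gains needed to represent all geometric rules at $q=6$, $r=1$.

| History length $v$ | 4 | 10 | 11 | 26 | 52 | 104 |
|---|---|---|---|---|---|---|
| Best shared dictionary | 4 | 10 | 11 | 26 | 52 | 104 |
| Best dictionary, Eq. (6) | 4 | 10 | 10 | 23 | 45 | 88 |
| Lower bound from Eq. (3) | 4 | 9 | 10 | 22 | 44 | 87 |

**A short history.** With $v=4$, three gains, and fixed $h$ and $G$, the best shared average error is $5\lambda_4$. Equation (3) gives $5\Delta(3.6)=2\lambda_4$. Removing the sharing constraint can thus reduce the error by a factor of at most $2.5$, and this factor is approached for a suitable distribution.

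**The cost of rank.** A factorized correction stores $rq(t+v)$ scalars. For exact representation with a fixed future shape, Eq. (3) shows that it saves at most $rv/q$ gains. Our constructions make better use of a correction already in the model. They do not justify adding one in order to lower the total parameter count.

## 6 CONCLUSION

For a fixed future shape and covariance, a rank-$r$ correction can multiply the effective size of a dictionary by $q/(q-r)$ and by no more. Parity transfers attain this factor in the exponent of StateComp's AR(1) example at fixed horizon and long history. For exact representation of an open set of laws, sharing is optimal when $q>4r$. We leave open the exact count for open sets when $q\le4r$, the exponent when the horizon grows with $J$, and the behavior of these dictionaries under finite-sample training.

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been machine-checked.

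## REFERENCES

Issam Ait Yahia, Abdelkader El Mahdaouy, and Ismail Berrada. How many parameters does forecasting need? A survey and code-level audit of lightweight long-term time series forecasting. arXiv:2611.30685, 2026.

Josh Alman and Virginia Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

Anonymous. StateComp: Shared transfer of seasonal states for compact forecasting. Submitted to ICLR 2027, 2026.

Jacek Bochnak, Michel Coste, and Marie-Françoise Roy. *Real Algebraic Geometry*. Springer, 1998.

Carl Eckart and Gale Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

Stephen D. Fisher and Charles A. Micchelli. The n-width of sets of analytic functions. *Duke Mathematical Journal*, 47:789–801, 1980.

Harley Flanders. On spaces of linear transformations with bounded rank. *Journal of the London Mathematical Society*, 37:10–16, 1962.

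G. David Forney. Burst-correcting codes for the classic bursty channel. *IEEE Transactions on Communication Technology*, 19:772–781, 1971.

Elad Hazan, Karan Singh, and Cyril Zhang. Learning linear dynamical systems via spectral filtering. In *Advances in Neural Information Processing Systems*, 2017.

Peter Heuberger, Paul Van den Hof, and Okko Bosgra. A generalized orthonormal basis for linear dynamical systems. *IEEE Transactions on Automatic Control*, 40:451–465, 1995.

Xiang-Dong Hou, Ka Hin Leung, and Qing Xiang. A generalization of an addition theorem of Kneser. *Journal of Number Theory*, 97:1–9, 2002.

R. S. Ismagilov. On n-dimensional diameters of compacts in a Hilbert space. *Functional Analysis and Its Applications*, 2:125–132, 1968.

Sankeerth Rao Karingula and Shachar Lovett. A simplified proof of polynomial improvements for 3SUM and APSP. arXiv:2610.15663, 2026.

Shengsheng Lin, Weiwei Lin, Wentai Wu, Haojun Chen, and Junjie Yang. SparseTSF: Modeling long-term time series forecasting with 1k parameters. In *International Conference on Machine Learning*, 2024.

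Yuri Malykhin. Widths and rigidity. arXiv:2205.03453, 2022.

Allan Pinkus. *n-Widths in Approximation Theory*. Springer, 1985.

Arnold Schönhage. Partial and total matrix multiplication. *SIAM Journal on Computing*, 10:434–455, 1981.

William Toner and Luke Nicholas Darlow. An analysis of linear time series forecasting models. In *International Conference on Machine Learning*, 2024.

## A THE SPECTRAL BOUND AND ITS TIGHTNESS

Fix $h\ne0$ and $G\succ0$. Let $b$ have finite second moment, and define $\Lambda$ and $\Delta$ as in Section 3.1.

**Proposition 1** (Exchange of rank for gains)**.** *Let $J\ge0$ be an integer.*

*(a) Every dictionary with $J$ gains has $\mathbb E\,\mathcal E_r(\mathcal V)\ge s\Delta(qJ/s)$.*

*(b) The minimum over shared dictionaries with $J$ gains is $s\Delta(J)$.*

*(c) For every nonzero $\Lambda\succeq0$, there is a finitely supported distribution with this $\Lambda$ for which the infimum over all dictionaries with $J$ gains is $s\Delta(qJ/s)$. The infimum is attained if $s$ divides $qJ$.*

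*Proof.* (a) Fix $\epsilon>0$ and a countable dense set of feasible pairs $(B,K)$. For each $b$, choose the first pair whose loss is less than $\mathcal E_r(\mathcal V)+\epsilon$. The choice is measurable, since the square root of (1) is a distance to a fixed set and is continuous in $b$. The chosen loss is integrable, since $(0,0)$ is feasible.

Let $F$ be an orthogonal matrix of eigenvectors of $\Lambda$, and write

$$X'=(I_q\otimes h^\top/\|h\|_2)\,X\,(I_q\otimes G^{1/2}F).$$

The target becomes $I_q\otimes a^\top$, where $a=\|h\|_2F^\top G^{1/2}b$. For the indices with $\lambda_k>0$, the variables $\xi_k=a_k/\sqrt{\lambda_k}$ are orthonormal in $L^2$. Sums over $k$ below use these indices.

For each pair in the countable set, fix an orthogonal projector $P$ on $\mathbb R^q$ of rank $s$ with $PK'=0$. Thus $P$ is also a measurable function of $b$. Left multiplication by a contraction cannot increase the Frobenius norm, so the chosen loss is at least

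$$\|P\otimes a^\top-PB'\|_F^2.$$

In particular, the columns of $PB'$ belong to the Hilbert space $\mathcal H$ of square-integrable $\mathbb R^q$-valued functions of $b$. Let $\mathcal S$ be their span, and let $\Pi$ be the orthogonal projector onto $\mathcal S$.

Write $B=\sum_{j=1}^J\gamma_j(b)B_j$ with fixed matrices $B_j$. Each column of $PB'$ is a linear combination, with constant coefficients, of the $qJ$ functions $\gamma_jPe_i$. Hence $\dim\mathcal S\le qJ$.

Column $(i,k)$ of $P\otimes a^\top$ is $\sqrt{\lambda_k}\,\xi_kPe_i$. Put

$$m_k=\sum_{i=1}^q\|\Pi(\xi_kPe_i)\|_{\mathcal H}^2.$$

Since $\sum_i\|\xi_kPe_i\|_{\mathcal H}^2=\mathbb E[\xi_k^2\operatorname{tr}P]=s$, we have $0\le m_k\le s$. Summing the squared distances of the columns from $\mathcal S$ gives

$$\mathbb E\,\mathcal E_r(\mathcal V)+\epsilon\ \ge\ \sum_k\lambda_k(s-m_k). \tag{9}$$

The functions $\xi_ke_i$ are orthonormal in $\mathcal H$. For any unit vector $f\in\mathcal H$, Bessel's inequality gives

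$$\sum_{i,k}\langle f,\xi_kPe_i\rangle^2=\sum_{i,k}\langle Pf,\xi_ke_i\rangle^2\le\|Pf\|_{\mathcal H}^2\le1.$$

Summing over an orthonormal basis of $\mathcal S$ yields $\sum_km_k\le qJ$. Because the $\lambda_k$ are nonincreasing, the right side of (9) is minimized under these constraints by

$$m_k^*=\min\{s,\ (qJ-(k-1)s)_+\}.$$

Its value there is $s\Delta(qJ/s)$. Let $\epsilon\to0$.

(b) Part (a) at rank zero and Eq. (2) give the lower bound $s\Delta(J)$. For equality, take all $I_q\otimes hw^\top$ with $G^{1/2}w$ in the span of the leading $\min(J,v)$ eigenvectors. Choose $G^{1/2}w$ as the projection of $G^{1/2}b$. Each diagonal block of the residual has rank at most one, so the correction can remove $r$ blocks. Each remaining block has average error $\Delta(J)$.

(c) The case $J=0$ follows from (a) and (b), so assume $J\ge1$. For each $\lambda_k>0$, assign probability $\lambda_k/\operatorname{tr}\Lambda$ to

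$$b^{(k)}=\frac{\sqrt{\operatorname{tr}\Lambda}}{\|h\|_2}\,G^{-1/2}Fe_k.$$

This distribution has the required $\Lambda$. Predicting zero in one direction costs $\operatorname{tr}\Lambda$ under each of these laws.

Deal $m_1^*$ copies of label $1$, then $m_2^*$ copies of label $2$, and so on, cyclically among the $q$ directions. Each direction receives at most $J$ labels, all distinct. Any $J$ of the vectors $\gamma^{(k)}=(1,k,\dots,k^{J-1})^\top$ are independent. We can therefore choose $L_i\in\mathbb R^{v\times J}$ with $L_i\gamma^{(k)}=b^{(k)}$ for every label $k$ held by direction $i$. Use the dictionary

$$B(\gamma)=\operatorname{diag}\big(h(L_1\gamma)^\top,\dots,h(L_q\gamma)^\top\big).$$

If $m_k^*=s$, the gains $\gamma^{(k)}$ make $s$ blocks exact, and the correction repairs the other $r$. If $m_k^*=0$, zero gains and the correction leave error $s\operatorname{tr}\Lambda$. These are the only cases when $s$ divides $qJ$.

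At most one label has $0<m_k^*<s$. For its holders, require instead $L_i\gamma^{(k)}=b^{(k)}/\eta$, and use the gains $\eta\gamma^{(k)}$ for this law. The maps of the other directions do not depend on $\eta$, so their blocks tend to zero as $\eta\to0$. After $r$ of them are corrected, the error tends to $(s-m_k^*)\operatorname{tr}\Lambda$. The average error therefore tends to $\sum_k\lambda_k(s-m_k^*)=s\Delta(qJ/s)$. □

## B EXACT REPRESENTATION OF GEOMETRIC RULES

### B.1 THE PARITY CONSTRUCTION

Here directions are indexed by $0,\dots,q-1$ and lags by $0,\dots,N-1$. Define the set of omitted lags

$$\Omega=\{k:\ q-1\le k\le N-q,\ \ (k+1)\bmod q<r\}.$$

**Proposition 2** (Parity dictionary)**.** *There are fixed matrices $B_k\in\mathbb R^{q\times qN}$, one for each lag $k\notin\Omega$, such that for every real $x$,*

$$I_q\otimes\pi_N(x)^\top=\sum_{k\notin\Omega}x^kB_k+K(x),\qquad\operatorname{rank}K(x)\le r. \tag{10}$$

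*Their number is at most $sN/q+2r$. Every nontrivial linear combination of them has rank $q$. For $r=0$, $B_k=I_q\otimes e_k^\top$.*

*Proof.* For $k\in\Omega$ and a direction $j$, the integers $k+i-j$, $0\le i<q$, are $q$ consecutive valid lags. At most $r$ of them are omitted, and $k$ is one of these. Thus

$$p_{jk}(y)=\prod_{\substack{0\le i<q,\ i\ne j\\ k+i-j\in\Omega}}\frac{y-i}{j-i}$$

has degree less than $r$. Define the entries of the correction by

$$K(x)_{i,(j,k)}=\begin{cases}p_{jk}(i)\,x^{k+i-j},&k\in\Omega,\\0,&k\notin\Omega.\end{cases}$$

Since $k-j\ge0$ for $k\in\Omega$, every column lies in $\{(p(i)x^i)_{i=0}^{q-1}:\deg p<r\}$. This space has dimension at most $r$.

Consider $I_q\otimes\pi_N(x)^\top-K(x)$. For $k\notin\Omega$, its column $(j,k)$ is $x^ke_j$. For $k\in\Omega$, entry $j$ of that column vanishes because $p_{jk}(j)=1$. Entry $i\ne j$ is $-p_{jk}(i)x^{k+i-j}$, which vanishes whenever $k+i-j\in\Omega$. Only retained powers of $x$ occur, and their coefficient matrices are the $B_k$.

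For a retained lag $k$, the corresponding $q$ columns of $\sum_l\gamma_lB_l$ form $\gamma_kI_q$. This proves the assertion about linear combinations.

Finally, the range defining $\Omega$ has $(N-2q+2)_+$ elements. It starts at the beginning of a period whose first $r$ elements are omitted. Hence $|\Omega|\ge(r/q)(N-2q+2)$, which gives the count. □

Taking $N=v$ and multiplying (10) on the left by $I_q\otimes h$ proves the upper bound in (5). For the lower bound, take the uniform distribution on $v$ distinct geometric rules. Then $\lambda_v>0$, so Proposition 1 allows zero error only if $qJ/s\ge v$.

### B.2 THE EXACT COUNT AT RANK ONE

We use a standard consequence of analytic cell decomposition (Bochnak et al., 1998).

**Analytic selection.** *If a semialgebraic subset of $\mathbb R^m\times\mathbb R^n$ projects onto a set with nonempty interior in $\mathbb R^m$, then it contains the graph of a real-analytic map on a nonempty open box.*

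**Proposition 3** (Rank-one optimum)**.** *Fix $h\ne0$ and $r=1$. The least number of gains representing $b=\pi_v(x)$ for all $x$ in a nondegenerate interval is given by Eq. (6).*

*Proof.* For $r=1$ and $N=v$, the omitted lags are $mq-1$ with $1\le m\le(v+1)/q-1$. The construction therefore uses $v-(\lfloor(v+1)/q\rfloor-1)_+$ gains, which equals (6).

For the lower bound, multiply on the left by $I_q\otimes h^\top/\|h\|_2^2$ to reduce to $t=1$, $h=1$. Let $B_1,\dots,B_J$ span the resulting dictionary. Analytic selection gives an open subinterval, analytic gains $\gamma_j(x)$, and a nowhere-zero analytic vector $u(x)\in\mathbb R^q$ such that every column of

$$I_q\otimes\pi_v(x)^\top-\sum_j\gamma_j(x)B_j$$

is a multiple of $u(x)$. The multipliers are analytic because $u$ does not vanish.

Let $\mathcal O$ be the analytic functions on the subinterval, $\mathcal F$ the polynomials of degree less than $v$, and $\Gamma$ the real span of the gains. The column relations say that

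$$\mathcal F^q\subseteq\Gamma^q+\mathcal Ou. \tag{11}$$

If a nonzero constant vector $c$ satisfies $c^\top u\equiv0$, applying it to (11) gives $\mathcal F\subseteq\Gamma$, so $J\ge v$. We may thus assume that the entries of $u$ span a space $\mathcal U$ of dimension $q$.

Put $\mathcal Y=\{f\in\mathcal O:fu\in\mathcal F^q\}$. Taking (11) modulo $\mathcal Ou$ gives $qv-\dim\mathcal Y\le qJ$. If $\mathcal Y=0$, then again $J\ge v$.

Suppose $\mathcal Y\ne0$, and fix a point of the subinterval. By elimination on Taylor coefficients, the nonzero members of a $d$-dimensional space of analytic functions have exactly $d$ distinct vanishing orders there. Orders add under multiplication, and nonempty finite sets of integers satisfy $|A+A'|\ge|A|+|A'|-1$. Every product of an element of $\mathcal Y$ with an element of $\mathcal U$ lies in $\mathcal F$. Hence $\dim\mathcal Y+q-1\le v$, and

$$qJ\ge qv-(v-q+1)=(q-1)(v+1).\qquad\square$$

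## C THE DYNAMIC GAUSSIAN EXAMPLE

### C.1 THE LAW AND THE RATE CONSTANT

Index the history by lags $k=0,\dots,v-1$, with the latest observation first. The law in Anonymous (2026, Appendix B.3) is

$$R_{kl}=\rho^{|k-l|},\qquad G=R+I,\qquad b=G^{-1}Re_0,\qquad h=(\rho,\dots,\rho^t)^\top.$$

Fix $0<\rho_-<\rho_+<1$. The substitution $\rho=2\theta/(1+\theta^2)$ identifies $[\rho_-,\rho_+]$ with an interval $\Theta=[\theta_-,\theta_+]\subset(0,1)$. Below, $C$ denotes positive constants depending only on $q,t,\Theta$. Summing the rows of $R$ gives $I\preceq G\preceq CI$.

For $v\ge2$,

$$b_k=c\,(\theta^k+\theta^{2v-k}),\qquad c=\frac{1-\theta^2}{2(1-\theta^{2v+2})}. \tag{12}$$

To verify this, note that $b$ solves $(I+R^{-1})b=e_0$. The matrix $(1-\rho^2)(I+R^{-1})$ is tridiagonal, with off-diagonal entries $-\rho$ and diagonal $(2-\rho^2,2,\dots,2,2-\rho^2)$. The sequence $w_k=\theta^k+\theta^{2v-k}$ satisfies $2w_k=\rho(w_{k-1}+w_{k+1})$ for all integers $k$, so the interior rows give zero. The last row gives $\rho(w_v-\rho w_{v-1})=0$. The first gives $\rho(w_{-1}-\rho w_0)=(1-\rho^2)/c$, as required.

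Let $\kappa_\theta=(\theta^k)_{k\ge0}\in\ell^2$, and extend $b$ by zeros. Equation (12) implies

$$\|b-c\kappa_\theta\|_2\le C\theta_+^v,\qquad\frac{1-\theta_+^2}{2}\le c\le\frac12. \tag{13}$$

Define

$$d(\theta,\sigma)=\frac{|\theta-\sigma|}{1-\theta\sigma},\qquad
Z_N=\min_{\sigma_1,\dots,\sigma_N\in\Theta}\ \max_{\theta\in\Theta}\ \prod_{j=1}^Nd(\theta,\sigma_j),\qquad Z_0=1.$$

Concatenating nodes gives $Z_{N+M}\le Z_NZ_M$. By Fekete's lemma,

$$\tau:=\lim_{N\to\infty}Z_N^{1/N}=\inf_{N\ge1}Z_N^{1/N}.$$

This is the hyperbolic Chebyshev constant of $\Theta$. We have $\tau\le Z_1<1$. Also $d(\theta,\sigma)\ge|\theta-\sigma|$, so Chebyshev's bound for monic polynomials gives $\tau\ge(\theta_+-\theta_-)/4>0$.

### C.2 MATCHING EXPONENTS

**Proposition 4** (Optimal error exponents)**.** *Fix $q,r,t$ and $[\rho_-,\rho_+]$ as above. Let $v=v_J$ satisfy $v_J/J\to\infty$. Let $e_J$ be the infimum of $\sup_\rho\mathcal E_r(\mathcal V)$ over dictionaries with $J$ gains, and let $e_J^{\rm sh}$ be the infimum over shared ones. Then*

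$$\lim_{J\to\infty}e_J^{1/J}=\tau^{2q/s},\qquad\lim_{J\to\infty}(e_J^{\rm sh})^{1/J}=\tau^2.$$

*Proof.* **Lower bound.** Keep only the first forecast coordinate of each direction, and use $G\succeq I$. This increases neither the loss, the dictionary dimension, nor the correction rank. It leaves a problem with scalar future shape $1$, covariance $I$, and history rule $\rho\,b(\rho)$. Proposition 1 applies to that problem.

Put $N=\lfloor qJ/s\rfloor+1$. Choose $\theta_1,\dots,\theta_N\in\Theta$ maximizing $\prod_{i<j}d(\theta_i,\theta_j)$. These points are distinct. Each maximizes the product with the others held fixed, so

$$\prod_{j\ne i}d(\theta_i,\theta_j)\ge Z_{N-1}\ge\tau^{N-1}.$$

The Gram matrix of the $\kappa_{\theta_i}$ is $H_{ij}=1/(1-\theta_i\theta_j)$. Cauchy's determinant formula gives

$$\det H=\prod_i(1-\theta_i^2)^{-1}\prod_{i<j}d(\theta_i,\theta_j)^2.$$

Applying it also to the principal minors,

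$$(H^{-1})_{ii}=\frac{1-\theta_i^2}{\prod_{j\ne i}d(\theta_i,\theta_j)^2}\le\tau^{-2N}.$$

Hence $\lambda_{\min}(H)\ge1/\operatorname{tr}H^{-1}\ge\tau^{2N}/N$. By (13), the matrix with columns $\rho_i\,b(\rho_i)$ has $N$th singular value at least

$$\frac{\tau^N}{C\sqrt N}-C\sqrt N\,\theta_+^v.$$

Since $v/J\to\infty$, the second term is at most half the first for large $J$. The uniform distribution on these $N$ rules then has $\lambda_N\ge\tau^{2N}/(CN^2)$.

Finally, $N-qJ/s\ge1/s$, so $s\Delta(qJ/s)\ge\lambda_N$. A supremum is at least an average, and Proposition 1(a) yields

$$\liminf_{J\to\infty}e_J^{1/J}\ge\tau^{2q/s}.$$

**Upper bound.** Fix $D\ge1$ and nodes $\sigma_1,\dots,\sigma_D$ attaining $Z_D$. Put

$$P(\zeta)=\prod_j(\zeta-\sigma_j),\qquad Q(\zeta)=\prod_j(1-\sigma_j\zeta),\qquad\beta=P/Q.$$

Identify a sequence in $\ell^2$ with its power series, so that $\kappa_\theta(\zeta)=1/(1-\theta\zeta)$. The function $\beta$ is analytic on the closed unit disc and has modulus one on the circle. By Parseval's identity, multiplication by $\beta$ preserves the $\ell^2$ norm.

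Let $x=\beta(\theta)$, so $|x|\le Z_D$, and set $\psi_\theta=(1-x\beta)\kappa_\theta$. Telescoping gives, for $n\ge1$,

$$\kappa_\theta=\sum_{k=0}^{n-1}x^k\beta^k\psi_\theta+x^n\beta^n\kappa_\theta. \tag{14}$$

Let row $k$ of $A(\theta)\in\mathbb R^{n\times v}$ consist of the first $v$ coefficients of $\beta^k\psi_\theta$. Define $\tilde b^\top=c\,\pi_n(x)^\top A(\theta)$. By (13) and (14),

$$\|b-\tilde b\|_2\le C(Z_D^n+\theta_+^v). \tag{15}$$

We next count the gains needed to represent $\tilde b$. We have

$$Q(\theta)\psi_\theta(\zeta)=\frac{Q(\theta)Q(\zeta)-P(\theta)P(\zeta)}{(1-\theta\zeta)\,Q(\zeta)}.$$

The numerator vanishes when $\theta\zeta=1$, because $Q(1/\zeta)=\zeta^{-D}P(\zeta)$ and $P(1/\zeta)=\zeta^{-D}Q(\zeta)$. It is therefore divisible by $1-\theta\zeta$. It follows that $Q(\theta)A(\theta)$ is a matrix polynomial in $\theta$ of degree less than $D$. Likewise, $(1+\theta^2)^th$ is a vector polynomial of degree less than $2t$.

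Apply (10) with $N=n$. Multiply it on the left by $c\,I_q\otimes h$ and on the right by $I_q\otimes A(\theta)$. The left side becomes $I_q\otimes h\tilde b^\top$, and the correction still has rank at most $r$. For each retained $k$, there are fixed matrices $B_{km}$ such that

$$(I_q\otimes h)\,B_k\,(I_q\otimes A(\theta))=\frac{1}{(1+\theta^2)^tQ(\theta)}\sum_{m=0}^{D+2t-1}\theta^mB_{km}.$$

The $B_{km}$ therefore span a dictionary that represents $(h,\tilde b)$ for every $\theta\in\Theta$. It has at most $(D+2t)(sn/q+2r)$ gains. For large $J$, take

$$n=\left\lfloor\frac qs\left(\frac{J}{D+2t}-2r\right)\right\rfloor.$$

Then (15) and $G\preceq CI$ give $e_J\le C(Z_D^n+\theta_+^v)^2$. Consequently,

$$\limsup_{J\to\infty}e_J^{1/J}\le Z_D^{\,2q/[s(D+2t)]}.$$

The right side tends to $\tau^{2q/s}$ as $D\to\infty$.

**Shared dictionaries.** At rank zero, $B_k=I_q\otimes e_k^\top$, so the dictionary just constructed is shared. The two bounds at $r=0$ thus give the shared rate $\tau^2$ at rank zero. Equation (2) transfers this rate to every $r<q$. □

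The operators in the upper bound are uniformly bounded. Every row of $A(\theta)$ has norm at most $\|\psi_\theta\|_2\le2\|\kappa_\theta\|_2\le C$. A column of $K(x)$ with lag $k\in\Omega$ has norm at most $C|x|^{k-q+1}$, and $|x|\le Z_1<1$. Summing over $k$ bounds the Frobenius norm of the correction independently of $J,D,v$. The transfer is the difference between $I_q\otimes h\tilde b^\top$ and this correction, so it is bounded too.

## D VARYING THE FUTURE SHAPE

### D.1 OPEN FAMILIES OF LAWS

We use the theorem of Flanders (1962): a linear space of real $t\times v$ matrices, all of rank at most $m$, has dimension at most $m\max(t,v)$.

**Proposition 5** (Open families)**.** *Let $q>2r$. If $\mathcal V$ represents every $(h,b)$ in a nonempty open subset of $\mathbb R^t\times\mathbb R^v$, then $J=\dim\mathcal V$ satisfies Eq. (8). For $q>4r$, the least possible dimension is $tv$.*

*Proof.* Representability is preserved when $h$ or $b$ is rescaled. We may therefore set $h_1=b_1=1$ and let the other coordinates range over an open set. Analytic selection gives analytic matrices $U\in\mathbb R^{qt\times r}$ and $W\in\mathbb R^{r\times qv}$ on a smaller box such that

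$$B(h,b)=I_q\otimes hb^\top-UW\in\mathcal V.$$

Fix a point of this box. Let $\partial_1$ and $\partial_1'$ be the identity. For $a,k\ge2$, let $\partial_a=\partial/\partial h_a$ and $\partial_k'=\partial/\partial b_k$. For $Z\in\mathbb R^{t\times v}$, define

$$\mathcal D_Z=\sum_{a,k}Z_{ak}\,\partial_a\partial_k',$$

followed by evaluation at the fixed point. Derivatives of a $\mathcal V$-valued function lie in $\mathcal V$. Thus $Z\mapsto\mathcal D_ZB$ is a linear map into $\mathcal V$, and it suffices to bound its kernel.

Let $Z$ have rank $m$. Direct differentiation gives

$$\mathcal D_Z(hb^\top)=[h,e_2,\dots,e_t]\;Z\;[b,e_2,\dots,e_v]^\top.$$

Both outer factors are invertible, so $\mathcal D_Z(I_q\otimes hb^\top)$ has rank $qm$.

The submatrix $(Z_{ak})_{a,k\ge2}$ has rank at most $m$. The second-order part of $\mathcal D_Z$ can therefore be written as $\sum_{l=1}^m\delta_l\delta_l'$, where $\delta_l$ and $\delta_l'$ are directional derivatives, possibly zero. The product rule gives

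$$\mathcal D_Z(UW)=(\mathcal D_ZU)W+U(\mathcal D_ZW-Z_{11}W)+\sum_{l=1}^m\big[(\delta_lU)(\delta_l'W)+(\delta_l'U)(\delta_lW)\big].$$

Each of these $2m+2$ products has rank at most $r$. If $\mathcal D_ZB=0$, it follows that $qm\le2r(m+1)$, or

$$m\le\left\lfloor\frac{2r}{q-2r}\right\rfloor.$$

Flanders's theorem bounds the dimension of the kernel, and rank–nullity gives (8). When $q>4r$, the kernel is zero. The shared dictionary $\{I_q\otimes M:M\in\mathbb R^{t\times v}\}$ then attains the bound. □

### D.2 COORDINATE LAWS

This subsection restates the rule of Karingula & Lovett (2026, Lemma 2.3), which they give for inner dimension two, for inner dimension $q$. We claim no novelty for it.

Take $k\ge2$, $t=k2^{k-1}$, and $v=(q+1)^{k-1}$. Label future coordinates by $(l,a')\in[k]\times\{\pm1\}^{k-1}$ and history coordinates by $c'\in[q+1]^{k-1}$. Regard an operator as a bilinear form in variables $X_{l,a'},Y_{c'}\in\mathbb R^q$. The coordinate laws are the forms $X_{l,a'}^\top Y_{c'}$. Operators of rank at most one are products of a linear form in $X$ and a linear form in $Y$.

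Let $S\in\mathbb R^{(q+1)\times q}$ have orthonormal columns, each with sum zero. For $a\in\{\pm1\}^k$ and $c\in[q+1]^k$, put

$$B_{ac}=\Big(\sum_{l=1}^ka_l\,(SX_{l,a_{-l}})_{c_l}\Big)\Big(\sum_{l=1}^ka_l\,(SY_{c_{-l}})_{c_l}\Big),$$

where the subscript $-l$ deletes coordinate $l$.

Fix $l,a_{-l},c_{-l}$, and vary $(a_l,c_l)=(\varepsilon,j)$. The two factors have the form $f_\varepsilon+\varepsilon p_j$ and $f_j'+\varepsilon p_j'$, where $p=SX_{l,a_{-l}}$ and $p'=SY_{c_{-l}}$. Since $\sum_\varepsilon\varepsilon=0$ and $\sum_jp_j'=0$,

$$\sum_{\varepsilon,j}B_{ac}=2X_{l,a_{-l}}^\top Y_{c_{-l}}+\Big(\sum_\varepsilon f_\varepsilon\Big)\Big(\sum_jf_j'\Big).$$

The $B_{ac}$ thus represent all $tv$ coordinate laws at rank one with $(2q+2)^k=(2q+2)\,tv/k$ gains. For $q\ge5$, Proposition 5 shows that representing any nonempty open set of laws at rank one requires all $tv$.
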